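\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newenvironment{pf}[1][Proof]{\par\emph{#1:} }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ex}{\mathrm{e}}

\title{Exponentially Stable Self-Organization of a Ring of Symmetric Robots:
Two Neighbors Are Not Enough, Four Are}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If each robot in a ring pursues the midpoint of its two neighbors, the ring collapses. We consider the problem of making it settle instead on a regular polygon, from almost every initial placement and with local exponential stability. The robots are identical and memoryless, do not know their number $n$, share no axes or handedness, and cannot tell successor from predecessor. We determine how far along the ring they must sense. In every dimension $d\ge2$, no $C^1$ law that uses two neighbors solves the problem for all large $n$, while an explicit law that uses four neighbors solves it for every $n\ge5$. In the plane, two neighbors suffice for $n\ge5$ if the robots agree on which side of the ring is the inside.
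\end{abstract}

\section{Introduction}
This paper is about the \emph{self-organization problem} for mobile autonomous robots: find a local control strategy that takes randomly placed robots to the vertices of a regular polygon and keeps them there. Smith, Broucke, and Francis \cite{SBF} raised the problem at the end of their work on polygon shortening, with a large-aperture antenna as the application. In their linear scheme the robots are joined in a ring and each pursues the midpoint of its two neighbors. A robot needs no memory, no messages, no compass, no sense of left and right, and no knowledge of the number $n$ of robots. However, the formation collapses, and its limiting shape is only elliptical. We ask whether robots this weak can self-organize, and how much they must sense in order to do so.

Earlier work gives either local results or stronger robots. Chow and Glickenstein \cite{CG} proposed a nonlinear shortening flow, and Glickenstein and Liang \cite{GL} showed that under it the regular shape is locally stable for $n\ge5$; the polygon still collapses. Local stability is also known for unicycles in cyclic pursuit \cite{MBF} and for distance-based control on rigid graphs \cite{KBF}. Global or almost global convergence has been obtained with generalized cyclic pursuit \cite{RS}, complex Laplacians \cite{Lin}, signed areas of triangles \cite{Liu}, and recently, on any connected graph, auxiliary phase variables \cite{ZWG}. These laws have the target formation, and hence $n$, built into their parameters. Anonymous memoryless robots can form a regular polygon if each sees all the others \cite{FPSV}. On the negative side, the closest result we know is that of Belabbas \cite{Bel}, who found an obstruction to global stabilization for a directed formation of four agents.

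Let $z_1,\ldots,z_n\in\R^d$ be the positions, with indices modulo $n$, and let $e_i=z_{i+1}-z_i$. In this paper we propose the law
\begin{equation}\label{eq:law}
\dot z_i=-(f_{i+1}-3f_i+3f_{i-1}-f_{i-2})-4(e_i-e_{i-1}),\qquad f_i=w(|e_i|^2)\,e_i,
\end{equation}
where $w$ is an increasing gain. Robot $i$ senses the four robots $i\pm1$, $i\pm2$. The last term is the linear scheme of \cite{SBF} run backwards. Our main result, whose terms are defined in Section~\ref{sec:def}, says that this law solves the problem and that its range cannot be reduced.

\begin{theorem}\label{thm:main}
Let $d\ge2$.
(i) No symmetric law of range one self-organizes both $n$ and $3n$ robots, for any even $n\ge4$.
(ii) The symmetric law \eqref{eq:law} of range two, with $w(x)=\sqrt{1+x}$, self-organizes $n$ robots for every $n\ge5$.
\end{theorem}

In more detail, we show the following. 1) In the plane, a symmetric two-neighbor law that makes a regular $n$-gon exponentially stable, with $n\ge4$ even, does the same for a certain nonconvex $3n$-gon. 2) The law \eqref{eq:law} works for a wide class of gains, including gains that keep neighbors within a fixed distance, provided that $d\ge3$ and $n\ge5$, or that $n$ exceeds an absolute constant. 3) In the plane, for $n\ge5$, agreement on the inside of the ring can replace the second neighbors.

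\section{Self-organization}\label{sec:def}
We identify $\R^2$ with $\C$ and write $j=\sqrt{-1}$. For a periodic sequence $v$, let $\Delta v_i=v_{i+1}-v_i$ and $\|v\|^2=\sum_i|v_i|^2$.

\subsection{Symmetric laws}
Fix $\rho\in(0,\infty]$. A \emph{placement} is a configuration with $|e_i|<\rho$ for all $i$. Part (i) of Theorem~\ref{thm:main} holds for any $\rho$, and in part (ii) $\rho=\infty$. A \emph{law of range $r$} is a system
\[
\dot z_i=F(z_{i-r}-z_i,\ldots,z_{i+r}-z_i),
\]
defined on placements, where $F$ is $C^1$ and depends on neither $i$ nor $n$. The law is \emph{symmetric} if $F$ commutes with all orthogonal maps of $\R^d$ and is unchanged when the order of its arguments is reversed. The linear scheme of \cite{SBF} is symmetric and has range one.

At an equilibrium of a symmetric law, the linearization vanishes on the infinitesimal rigid motions. We call the equilibrium \emph{exponentially stable} if the linearization is Hurwitz modulo these motions. A \emph{regular $n$-gon} is always planar and convex, with distinct vertices taken in ring order.

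\begin{defn}
A law \emph{self-organizes $n$ robots} if, from Lebesgue almost every placement, the solution exists for all $t\ge0$ and converges to a regular $n$-gon that is an exponentially stable equilibrium.
\end{defn}

\subsection{Gains and gradient systems}
A \emph{gain} is a real analytic function $w$ on $[0,\rho^2)$ such that $w(0)=1$, $w'>0$, and both $w(x)$ and $U(x):=\frac12\int_0^xw$ tend to infinity as $x\uparrow\rho^2$. Examples are $\sqrt{1+x}$ with $\rho=\infty$, and $1/(1-x)$ with $\rho=1$. We will use the following standard fact (compare \cite{Lee}).

\begin{lemma}\label{lem:grad}
Let $W$ be real analytic on an open subset of a Euclidean space, with compact sublevel sets, and let $L$ be symmetric positive definite. For almost every initial condition, the solution of $\dot z=-L\nabla W(z)$ converges to a critical point of $W$ with positive semidefinite Hessian.
\end{lemma}
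\begin{pf}
A linear change of coordinates makes $L=I$. Every precompact trajectory of an analytic gradient system converges to a critical point \cite{Loj}. Suppose the Hessian at a critical point has a negative eigenvalue. By the center-stable manifold theorem \cite[Theorem III.7]{Shub}, the point has a neighborhood such that the initial conditions whose trajectories stay in it lie in a $C^1$ submanifold of positive codimension. Countably many of these neighborhoods cover all such critical points. A trajectory converging to such a point therefore lies, at some integer time, in a fixed null set. The flow maps are local diffeomorphisms, so these trajectories start in a null set.
\end{pf}

\section{Two neighbors are not enough}\label{sec:two}
A robot that obeys a symmetric law of range one cannot tell a left turn from a right turn. Hence, if a regular $n$-gon is an equilibrium, so is any closed polygon with the same side length and with turning angles $\pm2\pi/n$. Unwanted equilibria are harmless if they are unstable. We will see that one of them is stable however the law is chosen.

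Let $l_i=|e_i|$ and $u_i=e_i/l_i$, and let $\phi_i\in(0,\pi)$ be the unsigned angle between $u_{i-1}$ and $u_i$. Let $\tau_i$ and $\nu_i$ be the unit vectors along $u_i+u_{i-1}$ and $u_i-u_{i-1}$. By orthogonal equivariance the law has the form
\begin{equation}\label{eq:form}
\dot z_i=\mathcal T(l_{i-1},l_i,\phi_i)\,\tau_i+\mathcal N(l_{i-1},l_i,\phi_i)\,\nu_i .
\end{equation}
Exchanging the neighbors reverses $\tau_i$ and fixes $\nu_i$. Thus $\mathcal T$ is antisymmetric, and $\mathcal N$ symmetric, in the two lengths.

Suppose that a regular $n$-gon is an equilibrium, and take its side as the unit of length. Put
\[
\phi=2\pi/n,\qquad c=\cos(\phi/2),\qquad s=\sin(\phi/2).
\]
Then $\mathcal T=\mathcal N=0$ at $(1,1,\phi)$. At this point define $A=\partial\mathcal N/\partial\phi_i$, $B=\partial\mathcal N/\partial l_i$, and $C=\partial\mathcal T/\partial l_i$.

Now let $d=2$. Consider any closed polygon with unit sides and signed turning angles $\sigma_i\phi$, where $\sigma_i=\pm1$, and put $\epsilon_i=\sigma_i\sigma_{i+1}$. We write a displacement of its vertices as
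\[
v_i=T_i\tau_i+N_i\nu_i=\tau_i\zeta_i,\qquad \zeta_i=T_i+j\sigma_iN_i .
\]

\begin{lemma}\label{lem:lin}
The linearization at this polygon is
\begin{equation}\label{eq:lin}
\dot N_i=A\,\delta\phi_i+B(\delta l_i+\delta l_{i-1}),\qquad \dot T_i=C(\delta l_i-\delta l_{i-1}),
\end{equation}
where
\begin{align*}
\delta l_i&=c(T_{i+1}-T_i)-s(N_{i+1}+N_i),\\
\delta\phi_i&=\epsilon_i(cN_{i+1}+sT_{i+1})-2cN_i+\epsilon_{i-1}(cN_{i-1}-sT_{i-1}).
\end{align*}
\end{lemma}
\begin{pf}
Equation \eqref{eq:lin} follows from \eqref{eq:form} and the symmetries of $\mathcal T$ and $\mathcal N$. Let $\theta_i=\arg e_i$. Since $e_i=\tau_i\ex^{j\sigma_i\phi/2}=\tau_{i+1}\ex^{-j\sigma_{i+1}\phi/2}$, we have
\[
\delta l_i+j\,\delta\theta_i=\bar e_i\Delta v_i=\ex^{j\sigma_{i+1}\phi/2}\zeta_{i+1}-\ex^{-j\sigma_i\phi/2}\zeta_i .
\]
Take real and imaginary parts, and use $\delta\phi_i=\sigma_i(\delta\theta_i-\delta\theta_{i-1})$.
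\end{pf}

\begin{lemma}\label{lem:ABC}
If $n\ge4$ is even and the regular $n$-gon is exponentially stable, then $A,B,C>0$.
\end{lemma}
\begin{pf}
Here all $\epsilon_i=1$. The displacements $(T_i,N_i)=(0,(-1)^i)$, $(0,1)$, and $((-1)^i,0)$ are eigenvectors of \eqref{eq:lin}, with eigenvalues $-4cA$, $-4sB$, and $-4cC$. Each changes a length or an angle, so none is a rigid motion.
\end{pf}

The next lemma reduces the dependence on the law to the choice of a norm.

\begin{lemma}\label{lem:V}
Let $A,C>0$ and $B\ge0$. Put $\kappa=(A+Bc/s)/C$ and $V=\frac12\sum_i(N_i^2+\kappa T_i^2)$. Along \eqref{eq:lin},
\[
\dot V=-\frac Bs\sum_i(\delta l_i)^2-A\,q(\zeta),\qquad
q(\zeta):=\sum_i\Big(c|\Delta\zeta_i|^2+s(\sigma_i+\sigma_{i+1})\Im\{\bar\zeta_i\zeta_{i+1}\}\Big).
\]
\end{lemma}
\begin{pf}
Summation by parts gives
\[
\dot V=A\sum_i(N_i\,\delta\phi_i-\delta l_i\,\Delta T_i)+\frac Bs\sum_i\delta l_i\big(s(N_i+N_{i+1})-c\Delta T_i\big).
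\]
The second sum is $-\sum_i(\delta l_i)^2$. With $H_i=N_iT_{i+1}-N_{i+1}T_i$, we have
\begin{align*}
\sum_iN_i\,\delta\phi_i&=\sum_i\big(-c(N_{i+1}-\epsilon_iN_i)^2+s\epsilon_iH_i\big),\\
-\sum_i\delta l_i\,\Delta T_i&=\sum_i\big(-c(\Delta T_i)^2+sH_i\big).
\end{align*}
These add up to $-q$, because $(1+\epsilon_i)H_i=-(\sigma_i+\sigma_{i+1})\Im\{\bar\zeta_i\zeta_{i+1}\}$.
\end{pf}

Define the \emph{crimped $3n$-gon} by $\sigma_i=-1$ if $3$ divides $i$, and $\sigma_i=1$ otherwise. It closes because $e_{i+3}=\ex^{j\phi}e_i$, and it is not convex because it turns both ways. For $n=4$ it is the outline of a Greek cross. The main theorem of this section is the following.

\begin{theorem}\label{thm:two}
Let $d=2$ and let $n\ge4$ be even. If a regular $n$-gon is exponentially stable under a symmetric law of range one, then so is the crimped $3n$-gon with the same side.
\end{theorem}
\begin{pf}
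By Lemma~\ref{lem:ABC}, $A,B,C>0$. Note also that $c\ge1/\sqrt2\ge s$. The shift $i\mapsto i+3$ commutes with \eqref{eq:lin}. For $m$ modulo $n$, let
\[
Z_m=\{\zeta:\zeta_{i+3}=\ex^{jm\phi}\zeta_i\ \text{for all }i\}.
\]
The spaces $Y_m=Z_m+Z_{-m}$, $0\le m\le n/2$, are the eigenspaces of the sum of the shift and its inverse. They are therefore invariant under the real linear system \eqref{eq:lin}, and we treat them separately.

The Hermitian form $q$ is shift invariant, so the $Z_m$ are $q$-orthogonal. For $\zeta\in Z_m$ write $\zeta_{\pm1}=x\pm y$ and $\zeta_0=x+u$, and put $\vartheta=(m+\frac12)\phi$. Then
\begin{align}
\frac{q(\zeta)}{2n}&=\frac c2\big(|\zeta_0-\zeta_{-1}|^2+|\zeta_1-\zeta_0|^2+|\zeta_1|^2+|\zeta_{-1}|^2\big)-\Re\{\ex^{j\vartheta}\bar\zeta_1\zeta_{-1}\}\nonumber\\
&=c|u|^2+(2c+\cos\vartheta)\Big|y-\frac{jx\sin\vartheta}{2c+\cos\vartheta}\Big|^2+\gamma_m|x|^2,\label{eq:q}
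\end{align}
where $\gamma_m=(\cos\phi-c\cos\vartheta)/(2c+\cos\vartheta)$. In particular,
\[
\gamma_{-1}=-\frac{s^2}{3c},\qquad \gamma_1=\frac{s^2}{c}.
\]
If $m\not\equiv0,-1$, then $\cos\vartheta\le\cos(3\phi/2)$, and so $\gamma_m>0$.

\emph{The spaces $Y_m$ with $m\ge2$.} Here $q$ is positive definite by \eqref{eq:q}. Lemma~\ref{lem:V} shows that the system is Hurwitz.

\emph{The space $Y_1$.} Rotate so that $\tau_{-1}=\tau_0=\tau_1=1$. We have $\tau_{i+3}=\ex^{j\phi}\tau_i$, so the translations $\zeta_i=\bar\tau_ib$ lie in $Z_{-1}$. Write $\zeta\in Y_1$ as $\zeta^++\zeta^-$ with $\zeta^\pm\in Z_{\pm1}$, and let $S_\pm=\zeta^\pm_{-1}+\zeta^\pm_0+\zeta^\pm_1$. In the inner product defined by $V$, the vector $\zeta$ is orthogonal to the translations exactly when
\[
0=\sum_i\tau_i\big((\kappa+1)\zeta_i+(\kappa-1)\bar\zeta_i\big)=n\big((\kappa+1)S_-+(\kappa-1)\bar S_+\big).
\]
Whatever the value of $\kappa>0$, this implies $|S_-|\le|S_+|$. With $S=3x+u$ we have the identity
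\[
c|u|^2+\gamma|x|^2=(9c+\gamma)\Big|x-\frac{3cS}{9c+\gamma}\Big|^2+\frac{c\gamma}{9c+\gamma}|S|^2,
\]
and $9c+\gamma_{\pm1}>0$. Using it in \eqref{eq:q} for $\zeta^+$ and $\zeta^-$ gives
\[
\frac{q(\zeta)}{2n}\ge\frac{cs^2}{9c^2+s^2}|S_+|^2-\frac{cs^2}{27c^2-s^2}|S_-|^2 .
\]
Since $27c^2-s^2>9c^2+s^2$, the right side is positive unless $S_+=S_-=0$. In that case the discarded squares are all zero only for $\zeta=0$. Thus $q$ is positive definite on the $V$-orthogonal complement of the translations in $Y_1$.

Let $\Pi$ be the $V$-orthogonal projection onto this complement. Because \eqref{eq:lin} vanishes on translations, Lemma~\ref{lem:V} gives $\frac{d}{dt}V(\Pi\zeta)\le-Aq(\Pi\zeta)$. Hence the system on $Y_1$ is Hurwitz modulo translations.

\emph{The space $Y_0$.} Indices are now modulo $3$, with $\epsilon_0=\epsilon_2=-1$ and $\epsilon_1=1$. This six-dimensional space splits into two invariant subspaces. On the first, $T_0=0$, $T_2=-T_1$, and $N_2=N_1$. In the coordinates $(N_0+N_1,N_1,T_1)$ the system matrix is
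\[
-\begin{bmatrix}3P&2Bs&3As-Bc\\ P&2Bs&As+Bc\\ -Cs&2Cs&3Cc\end{bmatrix},\qquad P=Ac+Bs.
\]
Its characteristic polynomial is $\lambda^3+b_1\lambda^2+b_2\lambda+b_3$, where
\[
b_1=3Ac+5Bs+3Cc,\quad b_2=4BsP+AC(9c^2+s^2)+12BCsc,\quad b_3=4ABCs.
\]
These are positive, and $b_1b_2>5Bs\cdot AC>b_3$. By the Routh--Hurwitz criterion the matrix is Hurwitz.

On the second subspace, $N_0=0$, $N_2=-N_1$, and $T_2=T_1$. Here $\delta l_1=\delta\phi_0=0$, while
\[
\delta l_0=-\delta l_2=c(T_1-T_0)-sN_1,\qquad \delta\phi_1=-\delta\phi_2=s(T_1+T_0)-3cN_1 .
\]
The line $\delta l_0=\delta\phi_1=0$ preserves all lengths and angles, so it consists of rigid motions. Modulo this line,
\[
\frac{d}{dt}\begin{bmatrix}\delta l_0\\ \delta\phi_1\end{bmatrix}=
\begin{bmatrix}-3cC-sB&-sA\\ sC-3cB&-3cA\end{bmatrix}
\begin{bmatrix}\delta l_0\\ \delta\phi_1\end{bmatrix}.
\]
The trace is negative and the determinant is $AC(9c^2+s^2)>0$. This completes the proof.
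\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:main}(i)]
Suppose the law self-organizes $n$ robots. Then some regular $n$-gon is exponentially stable.

Let $d=2$. Normalizing $z_0=0$ and $e_0>0$ gives coordinates for shapes near the crimped $3n$-gon. In these coordinates the system is $C^1$, and by Theorem~\ref{thm:two} its linearization is Hurwitz. So an open set of placements of $3n$ robots converges to a nonconvex shape.

For $d\ge3$ the obstruction is elementary. Displace one vertex of the regular $n$-gon normally to its plane. Lengths and angles do not change to first order, so by \eqref{eq:form} the linearization vanishes on this displacement. For $n\ge4$ it is not a rigid motion, a contradiction.
\end{pf}

\section{Four neighbors are enough}\label{sec:four}
We now turn to \eqref{eq:law}. The centroid $\tilde z$ is stationary, so we work in the space $X$ of configurations with $\tilde z=0$. Define
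\[
W(z)=\sum_iU(|e_i|^2)-2\sum_i|z_i-\tilde z|^2 .
\]
The second term rewards spreading out, as in maximum variance unfolding \cite{SBXD}. A robot cannot follow the gradient
\[
\nabla_iW=-(f_i-f_{i-1})-4(z_i-\tilde z),
\]
because it does not know $\tilde z$. However, the ring Laplacian $(Lv)_i=2v_i-v_{i+1}-v_{i-1}$ annihilates constants, and \eqref{eq:law} is exactly
\[
\dot z=-L\nabla W(z).
\]
Multiplying a gradient by a Laplacian is familiar from the Cahn--Hilliard equation \cite{Cahn}. On $X$ the smallest eigenvalue of $L$ is $\mu=4\sin^2(\pi/n)$. Its eigenvectors are the \emph{first harmonics} $z_i=a\cos(2\pi i/n)+b\sin(2\pi i/n)$, with $a,b\in\R^d$.

\begin{theorem}\label{thm:four}
There is an absolute constant $n_0$ with the following property. Let $w$ be a gain and $n\ge5$, and assume at least one of the following:
\[
\text{(a) } d\ge3;\qquad \text{(b) } 2xw'(x)\le w(x)\text{ for all }x;\qquad \text{(c) } n\ge n_0 .
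\]
Then \eqref{eq:law} self-organizes $n$ robots. The side $l$ of the limit satisfies $w(l^2)=1/\sin^2(\pi/n)$.
\end{theorem}

The gain $\sqrt{1+x}$ satisfies (b), which gives Theorem~\ref{thm:main}(ii). With the gain $1/(1-x)$, under (a) or (c), neighbors stay less than unit distance apart and the final side is $\cos(\pi/n)$.

The proof uses five lemmas. Throughout, $n\ge5$ and $z\in X$ is a critical point of $W$ with positive semidefinite Hessian. Our goal is to show that $z$ is regular. Write $w_i=w(|e_i|^2)$ and $w_i'=w'(|e_i|^2)$, and let $(Kv)_i=w_{i-1}\Delta v_{i-1}-w_i\Delta v_i$. The assumptions on $z$ are $Kz=4z$ and
\begin{equation}\label{eq:Q}
Q(v):=\sum_i\big(w_i|\Delta v_i|^2+2w_i'\langle e_i,\Delta v_i\rangle^2\big)-4\|v\|^2\ge0,\qquad v\in X.
\end{equation}
Let $\lambda_2$ be the smallest eigenvalue of $K$ on real sequences with zero sum. It is positive, since $w_i\ge1$.

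\begin{lemma}\label{lem:reg}
If $\lambda_2\ge4$, then $z$ is a regular $n$-gon and $w_i=4/\mu$.
\end{lemma}
\begin{pf}
Let $\hat w$ be the mean of the $w_i$. Testing $K$ on $\cos(2\pi i/n)$ and $\sin(2\pi i/n)$ and adding gives $\mu\hat w\ge4$. In particular $\hat w>1$, so $z\ne0$. Since $w$ is increasing, Chebyshev's sum inequality gives
\[
4\|z\|^2=\sum_iw_i|e_i|^2\ge\hat w\|e\|^2\ge\hat w\mu\|z\|^2\ge4\|z\|^2 .
\]
Equality holds throughout. Thus the sides are equal, $z$ is a first harmonic, and $\hat w=4/\mu$.

Write $e_i=a\cos(2\pi i/n)+b\sin(2\pi i/n)$. For $n\ge5$ the sequences $1$, $\cos(4\pi i/n)$, $\sin(4\pi i/n)$ are linearly independent. Constancy of $|e_i|^2$ therefore forces $|a|=|b|$ and $\langle a,b\rangle=0$.
\end{pf}

Suppose a unit vector $b$ is orthogonal to all the $z_i$. Taking $v_i=x_ib$ in \eqref{eq:Q} gives $\lambda_2\ge4$, and we are done. This is the rank-deficiency argument of low-rank optimization \cite{BM}. Now $Kz=4z$ is a second-order recurrence, so the $z_i$ span at most a plane. The only case left is that \emph{$d=2$ and the $z_i$ span the plane}. We assume this in the next four lemmas.

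Taking differences in $f_i-f_{i-1}=-4z_i$ gives
\begin{equation}\label{eq:dual}
f_{i+1}-2f_i+f_{i-1}=-a_if_i,\qquad a_i=4/w_i .
\end{equation}
Hence $\Im\{\bar f_if_{i+1}\}$ does not depend on $i$. It is nonzero, since otherwise all the $f_i$, and with them all the $z_i$, would lie on a line through the origin. After a reflection it is positive. The linear interpolant of $f$ then has strictly increasing argument, and it winds $k\ge1$ times around the origin in one period. Its real part has exactly $2k$ zeros per period.

\begin{lemma}\label{lem:sturm}
If $k=1$, then $\lambda_2\ge4$.
\end{lemma}
\begin{pf}
This is Sturm's comparison argument. Suppose $Ky=\lambda y$ with $y\ne0$ real and $0<\lambda<4$. Then $g_i=w_i\Delta y_i$ takes both signs and satisfies \eqref{eq:dual} with $a_i$ replaced by $\lambda a_i/4$. Interpolate $g$ linearly. One period contains two disjoint open intervals on which $g\ne0$ and at whose ends $g=0$. On one of them $\arg f$ increases by at most $\pi$, so some real linear function $x$ of $f$ is positive there. We may take $g>0$ there too.

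The Wronskian $xg'-x'g$ is piecewise constant, nonnegative at the left end, and nonpositive at the right end. But the interval contains an integer, and at each such integer $i$ the Wronskian jumps by $(1-\lambda/4)a_ix_ig_i>0$. This is a contradiction.
\end{pf}

It remains to show that $k=1$. The Hessian gives us a bound on $\Lambda:=\min_ia_i$.

\begin{lemma}\label{lem:Lambda}
We have $\Lambda\le2\mu$. Under (b), $\Lambda\le4\mu/3$.
\end{lemma}
\begin{pf}
Let $\beta_i=2|e_i|^2w_i'/w_i$, $u_i=e_i/|e_i|$, and $D_i=w_i(I+\beta_iu_iu_i^T)$. Given $g\in\C^n$ with $\sum_iD_i^{-1}g_i=0$, define $v\in X$ by $\Delta v_i=D_i^{-1}g_i$, and put $E=\sum_i\langle D_i^{-1}g_i,g_i\rangle$. By \eqref{eq:Q}, $4\|v\|^2\le E$. Summation by parts gives $E\le\|v\|\,\|\Delta g\|$. Therefore
\begin{equation}\label{eq:E}
\|\Delta g\|^2\ge4E=\sum_ia_i\eta_i|g_i|^2-R(g),
\end{equation}
where
\[
\eta_i=\frac{2+\beta_i}{2+2\beta_i},\qquad R(g)=\sum_ia_i(1-\eta_i)\Re\{\bar u_i^2g_i^2\}.
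\]
The constants and the first harmonics span a space of real dimension six, on which $\|\Delta g\|^2\le\mu\|g\|^2$. Since $R(jg)=-R(g)$, the form $R$ is nonpositive on a three-dimensional subspace of it. That subspace contains a $g\neq0$ satisfying the two real conditions $\sum_iD_i^{-1}g_i=0$. For this $g$, \eqref{eq:E} yields $\mu\ge\Lambda\min_i\eta_i$. Finally, $\eta_i\ge1/2$ always, and $\eta_i\ge3/4$ when $\beta_i\le1$.
\end{pf}

We next regard \eqref{eq:dual} as the motion of a particle under a central force. As $|e_i|$ increases, so do $|f_i|$ and $a_i|f_i|=4|e_i|$, while $a_i$ decreases. Renumber so that $|f_0|$ is largest, and divide $f$ by $f_0$. Then $f_0=1$, $|f_i|\le1$, and
\begin{equation}\label{eq:force}
f_{i+1}-2f_i+f_{i-1}=-\Lambda\,\psi(|f_i|)\,\frac{f_i}{|f_i|}.
\end{equation}
Here $\psi$ is nondecreasing on $(0,1]$, $\psi(r)/r$ is nonincreasing, and $\psi(1)=1$. In particular $r\le\psi(r)\le1$. Condition (b) says that $w(l^2)/l$ is nonincreasing in $l$, and it gives $\psi(r)\le\sqrt r$.

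\begin{lemma}\label{lem:soft}
Under (b), $k=1$.
\end{lemma}
\begin{pf}
Write $\Lambda=4\sin^2(\omega/2)$ with $0<\omega<\pi$. By Lemma~\ref{lem:Lambda}, $\sin(\omega/2)\le(2/\sqrt3)\sin(\pi/n)$. For $n=5$ this gives $\tan(\omega/2)<0.93$. For $n\ge6$ it gives $\tan(\omega/2)<3.63/\sqrt{n^2-13.2}<3.82/(n-1)$. In both cases
\begin{equation}\label{eq:num}
(n-1)\tan(\omega/2)<4,\qquad n\omega\le2n\tan(\omega/2)<3\pi .
\end{equation}

Let $x_i=\Re\{f_i\}$ and $p_i=x_{i+1}-\ex^{-j\omega}x_i$. Then $p_i\ne0$, $\Im\{p_i\}=x_i\sin\omega$, and
\[
p_i=\ex^{j\omega}p_{i-1}-d_i,\qquad d_i=(a_i-\Lambda)x_i .
\]
We have $d_n=d_0=0$ and $|d_i|\le\Lambda\max_r(\sqrt r-r)=\Lambda/4$.

Join $p_{i-1}$ to $\ex^{j\omega}p_{i-1}$ by a circular arc about the origin, and continue to $p_i$ by a horizontal segment. This defines a closed curve. A segment either avoids the real axis or, if $x_i=0$, has zero length. Along the $i$th arc the imaginary part is $x_{i-1}\sin(\omega(1-t))+x_i\sin(\omega t)$, $0\le t\le1$. So the curve crosses the real axis once for each zero of the interpolant of $x$, always counterclockwise. Its argument therefore increases by $2\pi k$, of which the arcs contribute $n\omega$.

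The segments contribute the change of argument along the polygonal path with vertices $\xi_i=\ex^{-j\omega i}p_i$, $0\le i\le n$. By \eqref{eq:num}, this path has length at most
\[
(n-1)\Lambda/4<2\sin\omega\le|\xi_0|+|\xi_n| .
\]
Its argument changes by less than $\pi$, since otherwise the first and last quarter turns would have lengths at least $|\xi_0|$ and $|\xi_n|$. Hence $2\pi k<n\omega+\pi<4\pi$.
\end{pf}

For a steep gain, \eqref{eq:force} is far from linear. We then use conservation of energy in the continuous limit.

\begin{lemma}\label{lem:large}
There is an $n_0$, independent of the gain, such that $k=1$ whenever $n\ge n_0$.
\end{lemma}
\begin{pf}
Suppose by way of contradiction that there are gains and critical points with $k\ge2$ and $n\to\infty$. By Lemma~\ref{lem:Lambda}, $n^2\Lambda\le8\pi^2$. View $f$ as a piecewise linear function of period one, with $f(i/n)=f_i$. Then $f'$ has mean zero, and its jumps have size at most $n\Lambda\le8\pi^2/n$. Also, $\psi$ has Lipschitz constant $1/\delta$ on $[\delta,1]$.

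By the Arzel\`a--Ascoli theorem, along a subsequence $n^2\Lambda\to\lambda\le8\pi^2$, the functions $\psi$ converge locally uniformly on $(0,1]$, and $(f,f')\to(\Phi,\Phi')$ uniformly. The limit of $\psi$, still denoted $\psi$, has the same monotonicity properties. The curve $\Phi$ is $C^1$ with period one, $|\Phi|\le1=\Phi(0)$, and $\Phi'$ has Lipschitz constant $\lambda$. Summing \eqref{eq:force} and passing to the limit gives
\[
\Phi''=-\lambda\psi(|\Phi|)\,\Phi/|\Phi|\qquad\text{wherever }\Phi\ne0.
\]
We have $\lambda>0$, for otherwise $\Phi\equiv1$ and eventually $k=0$. The angular momentum $J=\Im\{\bar\Phi\Phi'\}$ is a nonnegative constant. The function $x=\Re\{\Phi\}$ has $x(0)=1$ and $x'(0)=0$, so
\begin{equation}\label{eq:fall}
x(t)\ge1-\lambda t^2/2>0\qquad\text{for }|t|<1/(2\pi).
\end{equation}

First assume $J=0$. Then $\Phi'(0)=0$, and $\Phi$ falls along the real axis to the origin, arriving with nonzero speed. Since $\Phi$ is $C^1$ and $J=0$, it continues along the real axis. By conservation of energy it oscillates between $1$ and $-1$. The zeros of $x$ are simple, and by \eqref{eq:fall}, applied at each turning point, they are at least $1/\pi$ apart. So there are at most three per period. The same then holds for $\Re\{f\}$ when $n$ is large, contradicting $2k\ge4$.

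Now assume $J>0$. Then $\Phi$ avoids the origin, and its argument increases by at least $4\pi$ per period. If $|\Phi|\equiv1$, the increase is $\sqrt\lambda<4\pi$, a contradiction. Otherwise $r=|\Phi|$ is a nonconstant periodic solution of $r''=J^2/r^3-\lambda\psi(r)$. It moves monotonically between its minimum and its maximum $1$. Every such passage takes the same time $t_*$ and sweeps the same angle $\Theta$. Thus $\Theta/t_*\ge4\pi$.

Regard $h=1/r\in[h_1,h_2]$ as a function of the polar angle $\theta$. Conservation of energy reads
\[
(dh/d\theta)^2+h^2=G(r),\qquad\text{where } G'(r)=-2\lambda\psi(r)/J^2,
\]
and $G=h^2$ at $h=h_1,h_2$. The function $G$ is concave in $r$ and convex in $r^2$. Comparing it with its chords in these two variables gives
\[
\frac{(h-h_1)(h_2-h)(h+h_1+h_2)}{h}\le\Big(\frac{dh}{d\theta}\Big)^2\le\frac{(h^2-h_1^2)(h_2^2-h^2)}{h^2}.
\]
Integrating the upper bound gives $\Theta\ge\pi/2$. So $x$ vanishes by time $t_*$, and \eqref{eq:fall} gives $t_*\ge1/(2\pi)$. Integrating the lower bound gives
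\[
\Theta\le\int_{h_1}^{h_2}\sqrt{\frac{h}{h+h_1+h_2}}\;\frac{dh}{\sqrt{(h-h_1)(h_2-h)}}\le\frac{\pi}{\sqrt3}.
\]
The last step is Jensen's inequality: the first factor is concave, and the measure has mass $\pi$ and mean $(h_1+h_2)/2$. Hence $\Theta/t_*\le2\pi^2/\sqrt3<4\pi$, a contradiction.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:four}]
On $X$ we have $\|z\|^2\le\|e\|^2/\mu$. If $\rho=\infty$, then $U(x)/x\to\infty$. If $\rho<\infty$, then $\|z\|$ is bounded and $U(x)\to\infty$ as $x\uparrow\rho^2$. In either case the sublevel sets of $W$ are compact sets of placements. By Lemma~\ref{lem:grad}, almost every solution converges to a critical point satisfying \eqref{eq:Q}.

If its vertices do not span $\R^d$, which is always so under (a), then $\lambda_2\ge4$. Otherwise Lemma~\ref{lem:soft} or Lemma~\ref{lem:large} gives $k=1$, and Lemma~\ref{lem:sturm} gives $\lambda_2\ge4$. By Lemma~\ref{lem:reg} the limit is regular, with the stated side.

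At this limit,
\[
Q(v)=\frac4\mu\big(\|\Delta v\|^2-\mu\|v\|^2\big)+2w'(l^2)\sum_i\langle e_i,\Delta v_i\rangle^2 .
\]
If $Q(v)=0$, then $v$ is a first harmonic, so $v_i=Mz_i$ for a linear map $M$ on the plane of the polygon. Moreover $\langle e_i,Me_i\rangle=0$ for all $i$. The sides have at least three distinct directions, so $\langle a,Ma\rangle=0$ for every $a$ in that plane. Thus $v$ is an infinitesimal rotation. Since $L$ is positive definite on $X$, the limit is exponentially stable.
\end{pf}

\section{Knowing the inside is enough}\label{sec:inside}
In the plane the symmetry hypothesis of Theorem~\ref{thm:main}(i) cannot be dropped. Consider the two-neighbor law
\begin{equation}\label{eq:pressure}
\dot z_i=f_i-f_{i-1}-j(z_{i+1}-z_{i-1}).
\end{equation}
To apply it, a robot needs one extra bit: which side of the chord joining its neighbors is to become the inside. The law commutes with rotations, so the definitions of Section~\ref{sec:def} still apply. The last term acts as a pressure. Its effect resembles that in the polygonal isoperimetric problem, where regular star polygons appear as critical points \cite{KPS}.

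\begin{theorem}
For every gain and every $n\ge5$, the law \eqref{eq:pressure} self-organizes $n$ robots in the plane.
\end{theorem}
\begin{pf}
The centroid is stationary, and \eqref{eq:pressure} is the gradient flow of $\sum_i\big(U(|e_i|^2)-\Im\{\bar z_iz_{i+1}\}\big)$. As before, Lemma~\ref{lem:grad} applies on $X$.

At a critical point, $f_i-j(z_i+z_{i+1})$ does not depend on $i$, and after a translation it is zero. Then $(w_i-j)z_{i+1}=(w_i+j)z_i$. So all $|z_i|$ equal some $R$, and $z_{i+1}=\ex^{j\alpha_i}z_i$, where $\alpha_i\in(0,\pi/2]$ solves
\[
\cot(\alpha_i/2)=w_i=w\big(4R^2\sin^2(\alpha_i/2)\big).
\]
The left side decreases with $\alpha_i$ and the right side does not. Hence all $\alpha_i$ are equal. Either $R=0$, or their common value is $2\pi k/n$ with $1\le k\le n/4$.

Let $v^{(m)}$ be the component of $v\in X$ along $\ex^{2\pi jmi/n}$. The Hessian is
\[
\sum_{m=1}^{n-1}\big(w_0-\cot(\pi m/n)\big)\|\Delta v^{(m)}\|^2+2w_0'\sum_i\langle e_i,\Delta v_i\rangle^2 .
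\]
If $R=0$, then $w_0=1<\cot(\pi/n)$, and the mode $m=1$ is a negative direction. Otherwise $w_0=\cot(\pi k/n)$.

If $k\ge2$, take $\Delta v_i=j\cos(2\pi i/n)e_i$. This sequence consists of the modes $k\pm1$ in equal amounts, and it makes the second sum vanish. The first sum is negative, because $\cot$ is strictly convex on $(0,\pi/2)$.

If $k=1$, the polygon is regular and both sums are nonnegative. The first vanishes only when $v=bz$ with $b\in\C$, and the second then forces $\Re\{b\}=0$. So this equilibrium is exponentially stable.
\end{pf}

\section{Limitations of the results}
The impossibility result concerns $C^1$ laws and exponentially stable limits. It does not cover laws with a degenerate linearization, planar laws designed for a single $n$, or laws with only one of the two symmetries.

The law \eqref{eq:law} has three limitations. First, the size of the final polygon depends on $n$, and with the gain $\sqrt{1+x}$ the side grows like $n^2$. The gain $1/(1-x)$ avoids this growth, but in the plane we have treated it only for $n\ge n_0$, and our proof gives no value for $n_0$. Second, the case $n=4$ is excluded, since every rhombus with $w(l^2)=2$ is an equilibrium. Third, we make no claim that a simple polygon stays simple.

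The exceptional set of placements cannot be removed. Under any symmetric law, robots that start on a line stay on it.

\section{Conclusion}
In summary, identical memoryless robots on a ring, with no common orientation and no knowledge of their number $n\ge5$, can reach and hold an exponentially stable regular polygon from almost every placement. The least range at which a single symmetric $C^1$ law does this is two. In the plane, range one fails because stability of a regular $n$-gon, for even $n$, forces stability of the crimped $3n$-gon. Agreement on the inside of the ring removes this obstruction.

One topic for future research is whether two neighbors suffice when the robots share only a handedness, or only a direction around the ring. Another is to bound the time that \eqref{eq:law} needs from a random placement.

\begin{thebibliography}{99}
\bibitem{SBF} S. L. Smith, M. E. Broucke, and B. A. Francis, ``Curve shortening and the rendezvous problem for mobile autonomous robots,'' arXiv:cs/0605070, 2006.
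\bibitem{CG} B. Chow and D. Glickenstein, ``Semidiscrete geometric flows of polygons,'' \emph{Amer. Math. Monthly}, vol.~114, pp.~316--328, 2007.
\bibitem{GL} D. Glickenstein and J. Liang, ``Asymptotic behavior of $\beta$-polygon flows,'' arXiv:1610.03598, 2016.
\bibitem{MBF} J. A. Marshall, M. E. Broucke, and B. A. Francis, ``Formations of vehicles in cyclic pursuit,'' \emph{IEEE Trans. Automat. Control}, vol.~49, no.~11, 2004.
\bibitem{KBF} L. Krick, M. E. Broucke, and B. A. Francis, ``Stabilisation of infinitesimally rigid formations of multi-robot networks,'' \emph{Int. J. Control}, vol.~82, no.~3, 2009.
\bibitem{RS} J. Ramirez-Riberos and J.-J. Slotine, ``Generalized cyclic algorithms for formation acquisition and control,'' arXiv:1011.6117, 2010.
\bibitem{Lin} Z. Lin, L. Wang, Z. Han, and M. Fu, ``Distributed formation control of multi-agent systems using complex Laplacian,'' \emph{IEEE Trans. Automat. Control}, vol.~59, no.~7, 2014.
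\bibitem{Liu} T. Liu, M. de Queiroz, P. Zhang, and M. Khaledyan, ``Directed formation control of $n$ planar agents with distance and area constraints,'' arXiv:1901.10564, 2019.
\bibitem{ZWG} J. Zhao, Y. Wu, and H. Garcia de Marina, ``Almost-global planar formation control on any connected graph without a common orientation,'' arXiv:2611.27595, 2026.
\bibitem{FPSV} P. Flocchini, G. Prencipe, N. Santoro, and G. Viglietta, ``Distributed computing by mobile robots: Uniform circle formation,'' arXiv:1407.5917, 2014.
\bibitem{Bel} M.-A. Belabbas, ``Singularities and global stability of decentralized formations in the plane,'' arXiv:1112.0253, 2011.
\bibitem{Lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, ``First-order methods almost always avoid strict saddle points,'' \emph{Math. Program.}, vol.~176, 2019.
\bibitem{Loj} S. {\L}ojasiewicz, ``Sur les trajectoires du gradient d'une fonction analytique,'' in \emph{Seminari di Geometria 1982--1983}, Univ. Bologna, 1984.
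\bibitem{Shub} M. Shub, \emph{Global Stability of Dynamical Systems}. Springer, 1987.
\bibitem{SBXD} J. Sun, S. Boyd, L. Xiao, and P. Diaconis, ``The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem,'' \emph{SIAM Review}, vol.~48, no.~4, 2006.
\bibitem{Cahn} J. W. Cahn, ``On spinodal decomposition,'' \emph{Acta Metall.}, vol.~9, 1961.
\bibitem{BM} S. Burer and R. D. C. Monteiro, ``Local minima and convergence in low-rank semidefinite programming,'' \emph{Math. Program.}, vol.~103, 2005.
\bibitem{KPS} G. Khimshiashvili, G. Panina, and D. Siersma, ``Extremal areas of polygons with fixed perimeter,'' \emph{J. Math. Sci.}, vol.~247, 2020.
\end{thebibliography}

\end{document}
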